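# A Short Proof of Convergence and Optimality of Interval Iterations for Linear Complementarity Problems

Claude

*Autonomous unpublished manuscript*

**Abstract**

Alefeld and Schäfer proved the following theorem on linear complementarity problems with interval data $[A]$, $[b]$. If $[A]$ consists of H-matrices with positive diagonal, then the total step, single step and symmetric single step methods have a common limit, which encloses all solutions. If $[A]$ consists of M-matrices, no smaller interval vector does so. We give a short proof which uses no convergence result other than Banach's fixed point theorem. One estimate covers all three methods, and optimality is read off from the endpoints of the fixed point equation without case distinctions. The same argument yields their results on overrelaxation and on iteration with intersections, under the original assumptions.

*AMS Subject Classifications:* 90C33, 65G30.

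*Keywords:* Linear complementarity problem, interval computation, H-matrix, M-matrix, interval hull.

## 1. Introduction

For $A\in\mathbf R^{n\times n}$ and $b\in\mathbf R^n$, the linear complementarity problem $\mathrm{LCP}(A,b)$ asks for a vector $x$ with

$$x\ge o,\qquad b+Ax\ge o,\qquad x^T(b+Ax)=0. \tag{1}$$

Here $o$ is the zero vector, and vectors and matrices are compared entry by entry. When the data are only known to lie in an interval matrix $[A]$ and an interval vector $[b]$, one wants bounds for

$$\Sigma:=\{x:\ x\text{ solves }\mathrm{LCP}(A,b)\text{ for some }A\in[A],\ b\in[b]\}.$$

In [3], Alefeld and Schäfer introduced three interval iterations for this purpose: the total step method $(T)$, the single step method $(S)$ and the symmetric single step method $(SS)$. Their main result is that for interval H-matrices with positive diagonal all three converge to the same enclosure $[x^*]$ of $\Sigma$, and that this enclosure is optimal for interval M-matrices. Related work on interval data is in [4], [5] and [12]. We compare our proof with that of [3], the only complete one we have been able to consult.

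Convergence is obtained there from the theory of $P$ contractions [2] and three quoted spectral radius results, one for each method. Optimality takes two stages. First, two auxiliary M-matrices are constructed to show that every solution lies between the solutions $u$ and $v$ of two extreme problems. Then a distinction of three cases shows that $[u,v]$ is a fixed point.

Our proof rests on the fact that each component of the interval iteration is the *exact range* of a real function. A Lipschitz bound for that function gives convergence in any order of updating. For optimality we argue in the direction opposite to [3] and start from the fixed point. The positive part in the iteration makes the real function monotone in every argument, so the two endpoints of the fixed point equation are themselves the two extreme problems. The comparison of solutions is then a consequence, and neither of the two stages is needed.

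The tools are classical. The fixed point form of (1) is standard [10], and our enclosure argument is the usual one, which also underlies [3]. Exactness for expressions in which each variable occurs once goes back to Moore [13]. Weighted maximum norms for componentwise updating are familiar from [9] and [8]. For linear systems, optimality in the M-matrix case is due to Barth and Nuding [7], and the idea of recognizing the endpoints of a fixed point as solutions belongs to that theory; see [14, Chapter 4]. The link between interval iterations and monotone iterations for the endpoints appears in [1]. Our contribution is the shorter derivation of the results of [3] from these ideas.

Section 2 fixes the notation. The main theorem is proved in Sections 3.1 and 3.2. Sections 3.3 and 4 derive the remaining convergence theorems of [3], and Section 5 revisits two examples.

## 2. Notation and preliminaries

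### 2.1. Intervals

We write $[a]=[\underline a,\overline a]$ for a compact real interval, and $\mathbf{IR}^n$, $\mathbf{IR}^{n\times n}$ for the vectors and matrices with such entries. Real numbers are identified with degenerate intervals. We put $e:=(1,\dots,1)^T$ and $a^+:=\max\{0,a\}$, and note that $|a^+-c^+|\le|a-c|$.

An arithmetic operation on intervals yields the set of all results of that operation on their elements. Likewise

$$[a]^+:=[\underline a^+,\overline a^+]=\{a^+:a\in[a]\}.$$

The distance of two intervals is $q([a],[c]):=\max\{|\underline a-\underline c|,|\overline a-\overline c|\}$. Thus $q([a],[c])\le\varepsilon$ holds exactly when each point of either interval is within $\varepsilon$ of a point of the other.

For a vector $w$ with positive components, let

$$\|x\|:=\max_i\frac{|x_i|}{w_i},\qquad \delta([x],[y]):=\max_i\frac{q([x_i],[y_i])}{w_i}.$$

The metric $\delta$ is complete, since the pairs of endpoints $\underline x\le\overline x$ form a closed subset of $\mathbf R^{2n}$. Convergence in $\delta$ means convergence of the endpoints.

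### 2.2. M-matrices, H-matrices and weights

A real matrix $A$ is an *M-matrix* if $a_{ij}\le0$ for $i\ne j$ and $A$ has a nonnegative inverse. It is an *H-matrix* if the matrix $\langle A\rangle$, with diagonal entries $|a_{ii}|$ and off-diagonal entries $-|a_{ij}|$, is an M-matrix. An interval matrix is called an M-matrix or an H-matrix if all its members are.

For an M-matrix, $AA^{-1}=I$ gives $a_{ii}(A^{-1})_{ii}\ge1$. Hence $a_{ii}>0$, and $A=\langle A\rangle$ is an H-matrix.

**Lemma 2.1.** *If $[A]$ is an H-matrix, then $0\notin[a_{ii}]$ for all $i$, and there are $w>o$ and $\theta\in[0,1)$ such that*

$$\sum_{j\ne i}|a_{ij}|\,w_j\le\theta\,|a_{ii}|\,w_i\qquad\text{for all }A\in[A]\text{ and all }i. \tag{2}$$

*Proof.* Choose $\hat A\in[A]$ with diagonal entries of least modulus and off-diagonal entries of greatest modulus. The vector $w:=\langle\hat A\rangle^{-1}e$ is nonnegative and satisfies

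$$|\hat a_{ii}|\,w_i=1+s_i,\qquad s_i:=\sum_{j\ne i}|\hat a_{ij}|\,w_j\ge0 .$$

So $w_i>0$ and $\hat a_{ii}\ne0$. With $\theta:=\max_i s_i/(1+s_i)$, inequality (2) holds for $\hat A$, and by the choice of $\hat A$ it holds for every $A\in[A]$. □

## 3. Enclosing the solution set by iteration

From now on $[A]\in\mathbf{IR}^{n\times n}$ is an H-matrix, $[b]\in\mathbf{IR}^n$, and $w$, $\theta$ are as in Lemma 2.1.

### 3.1. The methods (T), (S) and (SS)

All three methods of [3] are built from the map $f:\mathbf{IR}^n\to\mathbf{IR}^n$ given by

$$f_i([x]):=C_i([x])^+,\qquad C_i([x]):=\frac1{[a_{ii}]}\Big(-\sum_{j\ne i}[a_{ij}][x_j]-[b_i]\Big).$$

To *update* component $i$ of the current vector $[x]$ means to replace $[x_i]$ by $f_i([x])$. One step $[x^k]\mapsto[x^{k+1}]$ is defined as follows.

- $(T)$: Update all components simultaneously.
- $(S)$: Update the components one at a time in the order $1,\dots,n$.
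- $(SS)$: Update them one at a time in the order $1,\dots,n,n,\dots,1$.

The real counterpart of $f$ is

$$g_i(x;A,b):=c_i(x;A,b)^+,\qquad c_i(x;A,b):=\frac1{a_{ii}}\Big(-\sum_{j\ne i}a_{ij}x_j-b_i\Big).$$

No variable occurs twice in this formula. The operands of each operation therefore vary independently, and interval evaluation gives the exact range:

$$f_i([x])=\{g_i(x;A,b):\ x\in[x],\ A\in[A],\ b\in[b]\}. \tag{3}$$

In particular, $[x]\subseteq[y]$ implies $f([x])\subseteq f([y])$.

**Lemma 3.1.** *For $A\in[A]$, $b\in[b]$, $x,y\in\mathbf R^n$ and $[x],[y]\in\mathbf{IR}^n$ we have*

$$|g_i(x;A,b)-g_i(y;A,b)|\le\theta w_i\|x-y\|, \tag{4}$$

$$q\big(f_i([x]),f_i([y])\big)\le\theta w_i\,\delta([x],[y]). \tag{5}$$

*Proof.* The left side of (4) is at most $\sum_{j\ne i}|a_{ij}|\,|x_j-y_j|/|a_{ii}|$, so (4) follows from (2). For each $x\in[x]$ there is a $y\in[y]$ with $\|x-y\|\le\delta([x],[y])$. By (3) and (4), each point of $f_i([x])$ is therefore within $\theta w_i\,\delta([x],[y])$ of a point of $f_i([y])$. Exchanging $[x]$ and $[y]$ gives (5). □

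### 3.2. Convergence, enclosure and optimality

The following theorem contains Theorems 3.1, 3.2 and 3.4 of [3] and the single step case of Theorem 3.3 there.

**Theorem 3.1.** *Let $[A]\in\mathbf{IR}^{n\times n}$ be an H-matrix and $[b]\in\mathbf{IR}^n$.*

*a) The map $f$ has exactly one fixed point $[x^*]$. Each of $(T)$, $(S)$ and $(SS)$ converges to it from every $[x^0]\in\mathbf{IR}^n$, with*

$$\delta([x^k],[x^*])\le\theta^k\,\delta([x^0],[x^*]).$$

*b) If $\underline a_{ii}>0$ for all $i$, then $\mathrm{LCP}(A,b)$ has exactly one solution for each $A\in[A]$, $b\in[b]$, and $\Sigma\subseteq[x^*]$.*

*c) If $[A]$ is an M-matrix, then $\underline x^*$ is the solution of $\mathrm{LCP}(\overline A,\overline b)$ and $\overline x^*$ is the solution of $\mathrm{LCP}(\underline A,\underline b)$. These are the least and the greatest element of $\Sigma$, so $[x^*]$ is the smallest interval vector containing $\Sigma$.*

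*Proof.* a) By (5), $f$ is a contraction for $\delta$, and Banach's theorem gives a unique fixed point $[x^*]$.

Consider one step of any of the methods, and put $E:=\delta([x^k],[x^*])$. As long as the current vector $[y]$ satisfies $\delta([y],[x^*])\le E$, a newly computed component satisfies

$$q\big(f_i([y]),[x_i^*]\big)=q\big(f_i([y]),f_i([x^*])\big)\le\theta w_iE .$$

So the bound $\delta([y],[x^*])\le E$ persists throughout the step. At the end every component has been recomputed, whence $\delta([x^{k+1}],[x^*])\le\theta E$.

b) Fix $A\in[A]$ and $b\in[b]$. We have

$$x_i-g_i(x;A,b)=\min\{x_i,\ (b+Ax)_i/a_{ii}\}.$$

Since $a_{ii}>0$, it follows that

$$x\text{ solves }\mathrm{LCP}(A,b)\iff x=g(x;A,b). \tag{6}$$

By (4) and Banach's theorem there is exactly one such $x$. By (3), $x\in[y]$ implies $x\in f([y])$. If $(T)$ is started at $[x^0]=x$, then all iterates contain $x$, and so does their limit $[x^*]$.

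c) The diagonal is positive, so b) applies. Also $\underline x^*\ge o$, because $[x^*]$ is a value of $f$. For $x\in[x^*]$, $A\in[A]$ and $b\in[b]$, write

$$g_i(x;A,b)=\frac{\Big(\sum_{j\ne i}(-a_{ij})\,x_j-b_i\Big)^+}{a_{ii}}. \tag{7}$$

The factors $-a_{ij}$ and $x_j$ are nonnegative, the numerator is nonnegative, and the denominator is positive. Hence (7) is nondecreasing in each entry of $x$ and nonincreasing in each entry of $A$ and $b$. By (3) its range is $f_i([x^*])=[x_i^*]$. Taking its least and greatest values gives

$$\underline x^*=g(\underline x^*;\overline A,\overline b),\qquad \overline x^*=g(\overline x^*;\underline A,\underline b). \tag{8}$$

By (6), the two endpoints solve the stated problems. They thus belong to $\Sigma$, and $\Sigma\subseteq[x^*]$ by b). □

This completes the proof of the main result.

**Remark 3.1.** The conclusions of c) remain true for an H-matrix with positive diagonal, provided $\overline a_{ij}\le0$ for all $i\ne j$ in the set $J:=\{i:\overline x_i^*>0\}$. For $i\notin J$, the range of (7) is $\{0\}$, so the $i$-th equations in (8) hold trivially. For $i\in J$, the terms of (7) with $j\notin J$ vanish, and the argument above applies to the others.

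### 3.3. Overrelaxation

The method $(SOR)$ is the method $(S)$ with $f_i$ replaced by

$$F_i([x]):=\big((1-\omega)[x_i]+\omega\,C_i([x])\big)^+ .$$

Suppose that all $\underline a_{ii}>0$. Let $\rho$ be the spectral radius of the matrix $P$ with $p_{ii}:=0$ and $p_{ij}:=\max\{|\underline a_{ij}|,|\overline a_{ij}|\}/\underline a_{ii}$ for $j\ne i$. The next statement is Theorem 3.3 of [3].

**Theorem 3.2.** *Let $[A]$ be an H-matrix with all $\underline a_{ii}>0$, and let $0<\omega<2/(1+\rho)$.*

*a) The map $F$ has exactly one fixed point $[\tilde x]$, and $(SOR)$ converges to it from every starting vector.*

*b) $\Sigma\subseteq[x^*]\subseteq[\tilde x]$.*

*c) If $\omega\le1$, then $[\tilde x]=[x^*]$.*

*Proof.* a) Inequality (2) is equivalent to $Pw\le\theta w$. So the operator norm of $P$ for $\|\cdot\|$ is at most $\theta$, and $\rho<1$. The assumption on $\omega$ now gives $|1-\omega|+\omega\rho<1$.

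Choose a new $\theta>\rho$ with $\kappa:=|1-\omega|+\omega\theta<1$, and new weights $w:=\sum_{k\ge0}\theta^{-k}P^ke\ge e$. Then $Pw=\theta(w-e)\le\theta w$, so (2) holds again.

Since $x_i$ does not occur in $c_i$, identity (3) holds for $F_i$ and the real function $((1-\omega)x_i+\omega c_i)^+$. This function satisfies (4) with $\kappa$ in place of $\theta$. The proofs of (5) and of Theorem 3.1 a) therefore apply to $F$, with constant $\kappa$.

b) For every real $c$,

$$\big((1-\omega)c^++\omega c\big)^+=c^+, \tag{9}$$

because the inner expression equals $c$ for $c\ge0$ and $\omega c$ for $c<0$. Each point of $[x_i^*]$ has the form $c^+$ with $c\in C_i([x^*])$, so by (9) it lies in $F_i([x^*])$. Since $F$ preserves inclusion,

$$[x^*]\subseteq F([x^*])\subseteq F(F([x^*]))\subseteq\cdots .$$

As $F$ is a contraction, this sequence tends to $[\tilde x]$. Together with Theorem 3.1 b), this proves the claim.

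c) If $1-\omega\ge0$, the endpoints of $F_i([x^*])$ are obtained by inserting the endpoints of $C_i([x^*])$ into the left side of (9). Hence $F([x^*])=[x^*]$. □

## 4. The methods with intersection

The methods $(TI)$, $(SI)$ and $(SSI)$ arise from $(T)$, $(S)$ and $(SS)$ when an update replaces $[x_i]$ by $[x_i]\cap f_i([x])$. We denote their iterates by $[t^k]$, $[s^k]$ and $[z^k]$. The following is Theorem 4.1 of [3].

**Theorem 4.1.** *Let $[A]$ be an H-matrix with all $\underline a_{ii}>0$, and let $[t^0]=[s^0]=[z^0]\supseteq[x^*]$.*

*a) No intersection is empty, and all three sequences converge to $[x^*]$.*

*b) $[z^k]\subseteq[s^k]\subseteq[t^k]$ for all $k$.*

*c) For degenerate data $[A]=A$, $[b]=b$, the limit is the solution of $\mathrm{LCP}(A,b)$.*

*Proof.* a) If $[x^*]\subseteq[y]\subseteq[x]$, then

$$[x_i^*]\subseteq[y_i]\cap f_i([y])\subseteq f_i([x]).$$

By induction over the updates, each modified iterate contains $[x^*]$ and is contained in the unmodified iterate with the same start. The latter tends to $[x^*]$ by Theorem 3.1.

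b) Assume the claim for $k$. During the next step of $(SI)$ the current vector stays within $[s^k]\subseteq[t^k]$. Hence

$$[s_i^{k+1}]\subseteq[t_i^k]\cap f_i([t^k])=[t_i^{k+1}].$$

Modified updates preserve inclusion, so the forward half of the $(SSI)$ step takes $[z^k]$ to a subset of $[s^{k+1}]$. The backward half can only shrink it.

c) By (3) and (6), the solution is a fixed point of $f$, so it equals $[x^*]$. □

**Remark 4.1.** An admissible start is $[o,\tau w]$ with $\tau:=\delta(o,f(o))/(1-\theta)$. Indeed $\underline x^*\ge o$, and (5) gives $\delta(o,[x^*])\le\delta(o,f(o))+\theta\,\delta(o,[x^*])$.

## 5. Examples

*Example 5.1.* The data of [3, Example 5.1] are

$$[A]=\begin{pmatrix}[\frac18,1]&[-\frac14,-\frac15]\\[2pt] [-\frac14,-\frac1{10}]&1\end{pmatrix},\qquad [b]=\begin{pmatrix}[-3,-1]\\ [1,2]\end{pmatrix},$$

and $[A]$ is an M-matrix. With $[x^*]=[u,v]$, the equations (8) read

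$$u_1=(\tfrac15u_2+1)^+,\quad u_2=(\tfrac1{10}u_1-2)^+,\qquad v_1=8(\tfrac14v_2+3)^+,\quad v_2=(\tfrac14v_1-1)^+ .$$

Their solutions are $u=(1,0)^T$ and $v=(44,10)^T$, in agreement with the computation in [3].

*Example 5.2.* The data of [3, Example 5.2] are

$$[A]=\begin{pmatrix}2&-1&0&0&0\\-1&2&-1&0&0\\0&-1&[4,9]&-1&0\\0&0&-1&3&1\\0&0&0&-1&1\end{pmatrix},\qquad [b]=\begin{pmatrix}2\\-3\\ [-1,1]\\ [2,4]\\0\end{pmatrix}.$$

This H-matrix satisfies (2) with $w=(2,3,2,2,3)^T$ and $\theta=5/6$. It is not an M-matrix, since $a_{45}=1$. Substitution into $f$ confirms that

$$[x^*]=\big(0,\ [\tfrac{26}{17},\tfrac{13}7],\ [\tfrac1{17},\tfrac57],\ 0,\ 0\big)^T .$$

Here $J=\{2,3\}$ and $a_{23}=a_{32}=-1$. By Remark 3.1, this enclosure is optimal as well.

**Final remark.** The proof of Theorem 3.1 a) applies to any order of updating in which each step recomputes every component at least once. The factor $\theta$ is a common upper bound for all these methods and need not be the exact rate of any of them.
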